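\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Uniqueness of the Joint Baseline Value Function in Six Equalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explaining a prediction with Shapley values requires a value function, which
turns a model, a data density and a test input into a cooperative game. Yeh,
Lee, Liu and Ravikumar showed that seven axioms single out one such function,
the Joint Baseline value function (JBshap). They reduce the value function to an
unknown function of two real variables, solve for it using linearity in the
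model and in the density, and then normalize. In this paper, we prove uniqueness
by one chain of six equalities, with no lemma and no functional equation. The
idea is to apply the efficiency axiom to a model that vanishes at the test
input, so that the axiom returns the desired formula directly. Linearity is used
only to say that the zero model has value zero. The same chain shows that four
of the seven axioms, not including linearity, already determine the Shapley
attributions.
\end{abstract}

\section{Introduction}

The Shapley value \citep{shapley} divides the worth of a coalition among its
players. Taking the players to be input features has made it a standard way of
explaining the predictions of a model \citep{lundberg}. A model does not come
with a game, however. One must choose a \emph{value function} that gives a worth
to each set of features, and the explanation depends on that choice
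\citep{sundararajan}.

\citet{yeh} make the choice axiomatically. Their main result (their Theorem~1)
is that seven axioms force the worth of a set $S$ to be the model output times
the data density, both evaluated at the point that agrees with the test input on
$S$ and with a baseline elsewhere. Their proof derives this product from
linearity in each factor, and uses efficiency at the end to fix a constant.

But the product already appears in the efficiency axiom. Can it simply be read
off from there? We show that it can. Efficiency relates two unknowns: the worth
of the empty set, which depends only on what happens at the baseline, and the
worth of the full set, which depends only on what happens at the test input.
Setting the model to zero at the test input preserves the first unknown and
removes the second. This gives a short proof of the whole theorem from weaker
hypotheses. We also show that none of the five axioms the proof invokes can be
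dropped, and we settle the case where the test input equals the baseline, which
the original proof overlooks.

\section{Related Work}

The closest work is \citet{yeh}, to whom the axioms and the theorem are due. We
keep one idea from their argument. In proving their Proposition~3, they freeze
the features in $S$ and apply the set relevance, dummy and null axioms, and our
first three equalities make the same moves. They also point out that uniqueness
does not need symmetry or robustness. What is new here is the use of a model
vanishing at the test input, which replaces the rest of their argument. JBshap
has since been examined critically by \citet{taufiq} and placed in a general
framework of removal-based methods by \citet{gevaert}, but we know of no earlier
proof of the theorem other than the original.

A separate line of work puts axioms on attributions rather than on value
functions. For games, \citet{dubey} gave a simple proof of Shapley's uniqueness
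theorem, and \citet{young} characterized the Shapley value without additivity.
Our Theorem~\ref{thm:four} is similar in spirit to Young's result. For functions
of real inputs, \citet{sundararajan} and \citet{christiansen} characterize
baseline Shapley attributions by axioms that include linearity. Our proofs use
none of the results cited in this section.

\section{Value Functions and Their Axioms}

\subsection{Problem Definition}

Fix a \emph{baseline} $x'\in\R^d$ and write $[d]=\{1,\dots,d\}$. A \emph{model}
is a function $f:\R^d\to\R$. A \emph{density} is a function
$p:\R^d\to[0,\infty)$, not necessarily normalized (see
Sec.~\ref{sec:conventions}). A \emph{value function} assigns a real number
$v_{x,f,p}(S)$ to each \emph{explicand} (test input) $x\in\R^d$, model $f$,
density $p$ and set $S\subseteq[d]$. The Shapley attribution to feature $i$ is
\[
\phi_i(v_{x,f,p})=\sum_{S\subseteq[d]\setminus\{i\}}
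\frac{|S|!\,(d-|S|-1)!}{d!}\,\bigl[v_{x,f,p}(S\cup\{i\})-v_{x,f,p}(S)\bigr].
\]

\subsection{Notation for JBshap and the Seven Axioms}

We write $(x_S;u_{\bar S})$ for the point that agrees with $x$ on $S$ and with
$u$ outside $S$.

\begin{definition}[JBshap, \citealp{yeh}]
$v^J_{x,f,p}(S)=f(x_S;x'_{\bar S})\,p(x_S;x'_{\bar S})$.
\end{definition}

The axioms of \citet{yeh}, at an explicand $x$, are the following. Each is
required for all models, densities and sets that appear in it.
\begin{enumerate}
\item \textbf{Linearity (Lin.)}: $v_{x,f,p}(S)$ is linear in $f$, and respects
nonnegative linear combinations in $p$.
\item \textbf{Symmetry (Sym.)}: if $i,j\notin S$ and swapping coordinates $i$
and $j$ preserves $f$, $p$, $x$ and $x'$, then
$v_{x,f,p}(S\cup\{i\})=v_{x,f,p}(S\cup\{j\})$.
\item \textbf{Dummy Player (Dum.)}: if neither $f$ nor $p$ depends on coordinate
$i$, then $v_{x,f,p}(S\cup\{i\})=v_{x,f,p}(S)$.
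\item \textbf{Null Player (Null)}: if $f_1(x')=f_2(x')$ and $p_1(x')=p_2(x')$,
then $v_{x,f_1,p_1}(\emptyset)=v_{x,f_2,p_2}(\emptyset)$.
\item \textbf{Efficiency (Eff.)}:
$v_{x,f,p}([d])-v_{x,f,p}(\emptyset)=f(x)p(x)-f(x')p(x')$.
\item \textbf{Set Relevance (Set.)}: if $f_1(u)=f_2(u)$ and $p_1(u)=p_2(u)$
whenever $u_S=x_S$, then $v_{x,f_1,p_1}(S)=v_{x,f_2,p_2}(S)$.
\item \textbf{Robustness (Rob.)}: there is a constant $T$ such that
$\sup_u|f_1(u)-f_2(u)|\,p(u)\le\epsilon$ implies
$|v_{x,f_1,p}(S)-v_{x,f_2,p}(S)|\le T\epsilon$.
\end{enumerate}

\citet{yeh} also put the null axiom in words, saying that the worth of the empty
set depends on nothing but $f(x')$ and $p(x')$. This is slightly stronger than
their formula, since it also excludes dependence on the explicand. We treat both
readings, and call the second one
\begin{itemize}
\item[] \textbf{(Null$^*$)}: if $f_1(x')=f_2(x')$ and $p_1(x')=p_2(x')$, then
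$v_{x,f_1,p_1}(\emptyset)=v_{y,f_2,p_2}(\emptyset)$ for all $x,y$.
\end{itemize}

\section{Issues of the Existing Uniqueness Argument}

\subsection{The Proof: A Detour Through Bilinearity}

The original proof has three stages. First, a proposition compares two arbitrary
model--density pairs through four auxiliary functions, and concludes that
$v_{x,f,p}(S)=G(a,b)$ for an unknown function $G$, where $a=f(x_S;x'_{\bar S})$
and $b=p(x_S;x'_{\bar S})$. (The same $G$ must serve for every $S$. This follows
from the proof of the proposition, though not from its statement.) Second,
homogeneity in the model and homogeneity in the density give two functional
equations, from which $G(a,b)=ab\,G(1,1)$. Third, (Eff.) gives $G(1,1)=1$. We
will not need the comparison of two pairs, the function $G$, the functional
equations or the normalization.

\subsection{The Statement: Two Conventions That Matter}
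\label{sec:conventions}

Two examples show how the theorem has to be read. Both use the fact that $v^J$
satisfies the axioms, which is checked in Appendix~\ref{sec:mainproof}.

\begin{example}[Explicand equal to the baseline]\label{ex:diag}
Let $v_{x,f,p}=v^J_{x,f,p}$ for $x\ne x'$, and let $v_{x',f,p}=0$. At $x=x'$ the
right side of (Eff.) is zero, so $v$ satisfies all seven axioms at every
explicand. Yet $v\neq v^J$. Thus with (Null) uniqueness is false at $x=x'$, where
the third stage above gives no information. With (Null$^*$) it is true there, as
we prove below.
\end{example}

\begin{example}[Normalized densities]\label{ex:norm}
Let $d\ge2$, and let $\tilde v_{x,f,p}(S)$ equal $v^J_{x,f,p}(S)$ for
$S\in\{\emptyset,[d]\}$ and $0$ otherwise. Then $\tilde v$ inherits from $v^J$
every axiom except (Dum.). A nonnegative measurable function on $\R^d$ that
ignores a coordinate has integral $0$ or $\infty$. So if only probability
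densities were admitted, with (Lin.) restricted to mixtures, (Dum.) would be
vacuous and $\tilde v$ would refute uniqueness. Unnormalized densities must
therefore be allowed. They are allowed in the original proof, which both freezes
and rescales $p$.
\end{example}

\section{Uniqueness of JBshap \& A New Proof}

We now state the theorem of \citet{yeh} under both readings of the null axiom. By
Example~\ref{ex:diag}, the condition $x\ne x'$ in part (a) cannot be removed.

\begin{theorem}\label{thm:main}
\textup{(a)} Let $x\ne x'$. A value function $v$ satisfies (Lin.), (Sym.),
(Dum.), (Null), (Eff.), (Set.), (Rob.) at $x$ if and only if
\begin{equation}\label{eq:jb}
v_{x,f,p}(S)=f(x_S;x'_{\bar S})\,p(x_S;x'_{\bar S})\qquad\text{for all } f,p,S.
\end{equation}
\textup{(b)} A value function satisfies these axioms at every explicand, with
(Null$^*$) in place of (Null), if and only if \eqref{eq:jb} holds for every $x$,
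including $x=x'$.
\end{theorem}

The proof is in Appendix~\ref{sec:mainproof}. It follows a single number from $S$
to $\emptyset$ to $[d]$. Freezing the features in $S$ takes us to the empty set.
There we may set the model to zero at $x$ without changing the value. Efficiency
then takes us to the full set and produces the product in \eqref{eq:jb}. At the
full set our model cannot be told apart from the zero model, so nothing else
remains.

Only this last step involves (Lin.), and only through $v_{x,0,p}([d])=0$.
Linearity in the density is never used. Stopping one step early therefore
describes what happens with no linearity at all.

\begin{theorem}\label{thm:four}
Let $x\ne x'$. A value function $v$ satisfies (Dum.), (Null), (Eff.), (Set.) at
$x$ if and only if there is a number $c_x$ such that
$v_{x,f,p}(S)=v^J_{x,f,p}(S)+c_x$ for all $f,p,S$. At every explicand, including
$x=x'$, these four axioms imply $\phi_i(v_{x,f,p})=\phi_i(v^J_{x,f,p})$ for all
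$f,p,i$.
\end{theorem}

Finally, every proof of Theorem~\ref{thm:main}(a) has to invoke each of the five
axioms that ours does.

\begin{proposition}\label{prop:indep}
Let $d\ge2$ and $x\ne x'$. If any one of (Lin.), (Dum.), (Null), (Eff.), (Set.)
is removed, the remaining six axioms at $x$ do not imply \eqref{eq:jb}.
\end{proposition}

\section{Conclusion}

We derived the uniqueness of JBshap from a single chain of equalities. The chain
shows that the product of model and density comes from the efficiency axiom, and
that the set relevance, dummy and null axioms carry it to every coalition.
Linearity only fixes an additive constant, which does not affect the Shapley
attributions.

\begin{thebibliography}{9}

\bibitem[Shapley(1953)]{shapley}
L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory
of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem[Lundberg and Lee(2017)]{lundberg}
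S.~M. Lundberg and S.-I. Lee. A unified approach to interpreting model
predictions. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Sundararajan and Najmi(2020)]{sundararajan}
M.~Sundararajan and A.~Najmi. The many Shapley values for model explanation. In
\emph{ICML}, 2020. arXiv:1908.08474.

\bibitem[Yeh et~al.(2022)]{yeh}
C.-K. Yeh, K.-Y. Lee, F.~Liu, and P.~Ravikumar. Threading the needle of on and
off-manifold value functions for Shapley explanations. In \emph{AISTATS}, PMLR
151:1485--1502, 2022. arXiv:2202.11919.

\bibitem[Taufiq et~al.(2023)]{taufiq}
M.~F. Taufiq, P.~Bl\"obaum, and L.~Minorics. Manifold restricted interventional
Shapley values. In \emph{AISTATS}, 2023. arXiv:2301.04041.

\bibitem[Gevaert and Saeys(2024)]{gevaert}
A.~Gevaert and Y.~Saeys. Unifying attribution-based explanations using functional
decomposition. arXiv:2412.13623, 2024.

\bibitem[Dubey(1975)]{dubey}
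P.~Dubey. On the uniqueness of the Shapley value. \emph{International Journal of
Game Theory}, 4:131--139, 1975.

\bibitem[Young(1985)]{young}
H.~P. Young. Monotonic solutions of cooperative games. \emph{International
Journal of Game Theory}, 14:65--72, 1985.

\bibitem[Christiansen(2023)]{christiansen}
M.~C. Christiansen. Axiomatic characterization of pointwise Shapley
decompositions. arXiv:2303.07773, 2023.

\end{thebibliography}

\appendix

\section{Proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:mainproof}

\begin{proof}
\emph{The axioms imply the formula.} Let $x\ne x'$ and fix $f,p,S$. Put
$F(u)=f(x_S;u_{\bar S})$ and $P(u)=p(x_S;u_{\bar S})$, and let $g$ be any model
with $g(x')=F(x')$ and $g(x)=0$. Then
\begin{align*}
v_{x,f,p}(S)
&=v_{x,F,P}(S)
  &&\text{(Set.): $F=f$ and $P=p$ where $u_S=x_S$}\\
&=v_{x,F,P}(\emptyset)
  &&\text{(Dum.): $F$ and $P$ ignore each $i\in S$}\\
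&=v_{x,g,P}(\emptyset)
  &&\text{(Null): $g(x')=F(x')$}\\
&=v_{x,g,P}([d])+F(x')P(x')
  &&\text{(Eff.): $g(x)=0$ and $g(x')=F(x')$}\\
&=v_{x,0,P}([d])+F(x')P(x')
  &&\text{(Set.) for $[d]$: $g(x)=0$}\\
&=f(x_S;x'_{\bar S})\,p(x_S;x'_{\bar S})
  &&\text{(Lin.): the zero model has value $0$.}
\end{align*}
In part (b), the same chain covers $x=x'$. Pick any $y\ne x'$ and require
$g(y)=0$ instead of $g(x)=0$. In the third line (Null$^*$) changes the explicand
to $y$, and the last three lines are read at $y$.

\emph{The formula implies the axioms.} For any $x$, write
$z^S=(x_S;x'_{\bar S})$, so that $v^J_{x,f,p}(S)=f(z^S)p(z^S)$. This is bilinear
in $(f,p)$, giving (Lin.). The swap in (Sym.) sends $z^{S\cup\{i\}}$ to
$z^{S\cup\{j\}}$, giving (Sym.). The points $z^S$ and $z^{S\cup\{i\}}$ agree
outside coordinate $i$, giving (Dum.). We have $z^\emptyset=x'$ and $z^{[d]}=x$,
giving (Null), (Null$^*$) and (Eff.). The point $z^S$ agrees with $x$ on $S$,
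giving (Set.). Taking $u=z^S$ in the premise of (Rob.) gives its conclusion with
$T=1$.
\end{proof}

\begin{remark}
The proof does not depend on irregular models. If $x_k\ne x'_k$, we may take
$g(u)=F(x')\,(u_k-x_k)/(x'_k-x_k)$. So it applies unchanged to any classes of
models and densities that are closed under freezing coordinates, provided that
the models include the affine functions. Continuous and smooth functions are
examples.
\end{remark}

\subsection{Proof of Theorem \ref{thm:four}}

\begin{proof}
Let $x\ne x'$ and assume the four axioms. Take $F,P,g$ as above, and a density
$q$ with $q(x')=P(x')$ and $q(x)=1$. The first two lines of the chain, followed by
(Null), (Eff.) and (Set.), give
\[
v_{x,f,p}(S)=v_{x,g,q}(\emptyset)=v_{x,g,q}([d])+F(x')P(x')
=v_{x,0,1}([d])+v^J_{x,f,p}(S),
\]
where $0$ and $1$ denote constant functions. So we may take
$c_x=v_{x,0,1}([d])$. Conversely, an additive constant cancels in each of the
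four axioms. It also cancels in $\phi_i$.

If $x=x'$, then $F(x')=f(x')$ and $P(x')=p(x')$. The first two lines of the chain
and (Null) give $v_{x,f,p}(S)=v_{x,F,P}(\emptyset)=v_{x,f,p}(\emptyset)$. Hence
all attributions are zero, for $v$ as for $v^J$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:indep}}

\begin{proof}
Consider the following value functions, with $\tilde v$ as in
Example~\ref{ex:norm}.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Axiom removed & (Lin.) & (Null) & (Set.) & (Eff.) & (Dum.)\\
\midrule
Value function & $v^J+1$ & $v^J+f(x)p(x)$ & $v^J+f(x')p(x')$ & $0$ & $\tilde v$\\
\bottomrule
\end{tabular}
\end{center}
Each differs from $v^J$ at $f=p=1$ and $S=\{1\}$. The first three add to $v^J$ a
term that does not depend on $S$, so they satisfy (Sym.), (Dum.) and (Eff.). They
also satisfy (Rob.) with $T=2$. The term $1$ respects (Null) and (Set.). The term
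$f(x)p(x)$ respects (Lin.) and (Set.), since $u=x$ satisfies $u_S=x_S$ for every
$S$. The term $f(x')p(x')$ respects (Lin.) and (Null). The zero function
satisfies every axiom but (Eff.). Finally, $\tilde v$ is $v^J$ times a factor in
$\{0,1\}$ that depends only on $|S|$, which preserves (Lin.), (Sym.), (Null),
(Set.) and (Rob.). The factor is $1$ at $\emptyset$ and at $[d]$, which preserves
(Eff.).
\end{proof}

\end{document}
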